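# ABSENCE OF SPURIOUS LOCAL MINIMA IN HIGHLY UNDERDETERMINED FULL WAVEFORM INVERSION FOR SMOOTH MEDIA AND MUTED REFLECTION DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternative distance functionals for full waveform inversion (FWI), including learned ones, are motivated by spurious local minima of the least-squares functional. We determine when such minima exist if the problem is highly underdetermined. The unknown is a smooth acoustic wave speed in a half-space below water. The data are finitely many time samples for point sources and receivers at a common depth and one smooth causal wavelet. In two dimensions, every stationary point of the least-squares functional fits exactly all samples that are later than the first scattered arrival of the current model. In three dimensions this holds for one source. For several sources it holds at every local minimizer, provided the onset of the wavelet does not oscillate. If, in these settings, the samples up to the sea-floor reflection time are muted, then the forward operator is an open map and every local minimizer reproduces the data. No good initial guess, low frequencies, or absence of caustics is required. For muted data in two dimensions we deduce, without convexity, that a warm-started inexact penalty method either diverges in norm or approaches the set of exact solutions.

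*2020 Mathematics Subject Classification.* 35R30, 65J20, 86A22.

*Key words and phrases.* full waveform inversion, cycle skipping, underdetermined inverse problem, open mapping, penalty method.

## 1. Introduction

Full waveform inversion leads to an equation

$$F(x)=y,\tag{1}$$

in which $F\colon X\to Y$ maps a model of the subsurface to seismograms. It is usually attacked by local minimization of

$$J_y(x):=\tfrac12\|F(x)-y\|^2 .$$

Descent methods often stall far from a solution. This phenomenon, known as cycle skipping, is commonly attributed to local minimizers of $J_y$ that do not solve (1) [7, 19]. We call them *spurious*. Proposed remedies include optimal transport [6] and the learned distances [8]

$$d_y(x):=\tfrac12\|\Phi(F(x))-\Phi(y)\|^2 .\tag{2}$$

Hämmerling and Rieder [9] address a second difficulty: with finitely many recorded samples, (1) may be highly underdetermined. They select a solution by an inexact penalty method and prove convergence if $d_y$ is convex on a set whose interior contains all solutions. For FWI this hypothesis is not verified.

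We show that the second difficulty removes the spurious minima. We use the acquisition geometry of [9], with identical point sources and sampled receivers in a known layer of water, and we let the wave speed vary over a Sobolev space of high order on the half-space below.

The closest earlier results concern models with few parameters, or other functionals:

- Symes [18] proves that spurious minima exist for a homogeneous medium with unknown speed, and that a source extension avoids them.
- Eller, Griesmaier and Rieder [4, 5] establish the tangential cone condition locally for finite-dimensional model spaces. Their argument rests on injectivity of $F'(x)$, whereas ours concerns surjectivity.
- Klibanov et al. [12] obtain global convergence by replacing $J_y$ with a Carleman-weighted functional.
- Alberti et al. [2] exclude spurious stationary points in the radial Calderón problem for two unknowns, and conditionally for more.
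- Mu et al. [13] observe numerically that very long gradient iterations with large steps can overcome cycle skipping.

That surjective derivatives, or openness, rule out spurious minima is a familiar principle in quantum control [16] and deep learning [15]. The difficulty is to verify it at *every* model. A statement about generic models would not suffice, since a spurious minimizer is necessarily a point where $F'$ is not surjective. To our knowledge no such result was available for a multidimensional wave equation.

Under Assumption 2.1 below we prove the following.

- In two dimensions, and in three dimensions with one source, the derivatives of all samples later than the first scattered arrival are linearly independent at every model (Theorem 3.4).
- In three dimensions with several sources and a non-oscillating onset of the wavelet, any linear dependence forces infinitely many directions of negative curvature (Theorem 4.1).
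- Consequently a local minimizer of $J_y$ can be spurious only if the data contain a signal that the model is too slow to produce (Theorem 5.1). If the samples up to the sea-floor reflection time are muted, $F$ is open. On bounded sets so are all sufficiently fine discretizations of the model space (Theorem 5.3).

The proofs examine the deepest point that the samples with nonzero residual can see. Its extremal position excludes conjugate points there, whatever caustics occur elsewhere. In two dimensions the law of reflection then singles out one sample whose contribution cannot be cancelled. In three dimensions samples with equal incidence angle and different azimuths might cancel, but double scattering separates them. Theorem 5.5 applies the results to the penalty method of [9].

## 2. Full waveform inversion with finitely many samples

Let $d\in\{2,3\}$ and let $\mathbf e\in\mathbb R^d$ be the downward unit vector. The subsurface is $\Omega=\{z: z\cdot\mathbf e>0\}$, and its complement is water with speed $1$. We parametrize the wave speed $\nu$ by

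$$m:=\nu^{-2}=\mathrm e^{x},\qquad x\in X:=H_0^{14}(\Omega),$$

with $x$ extended by zero. Thus $m\in C^{12}(\mathbb R^d)$ lies between positive constants. Put $P:=m\partial_t^2-\Delta$. Let $u_s$ be the causal solution of $Pu_s=f(t)\delta_s$, and let $u_s^0$ be the solution for $m\equiv1$.

A sample $i$ consists of a source position $s_i$, a receiver position $r_i$ and a time $t_i>0$. For a finite set $I$ of samples we define

$$F\colon X\to Y:=\mathbb R^I,\qquad F_i(x):=(u_{s_i}-u^0_{s_i})(r_i,t_i).$$

We speak of **case I** if $d=2$ or if all $s_i$ coincide, and of **case II** otherwise. The following hypotheses are in force throughout.

**Assumption 2.1.**

(A1) *All $s_i,r_i$ lie on a horizontal hyperplane $\Gamma=\{z\cdot\mathbf e=-H\}$ with $H>0$. The pairs $(\{s_i,r_i\},t_i)$, $i\in I$, are distinct.*

(A2) *The wavelet satisfies $f\in C^\infty(\mathbb R)$ and $\min\operatorname{supp}f=0$.*

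(A3) *In case II, $f^{(6)}$ does not change sign on some interval $(0,t_*]$.*

**Remark 2.2.** The second part of (A1) removes samples that are identical by reciprocity. Condition (A3) concerns only the onset. It holds for $f(t)=\mathrm e^{-1/t}\varphi(t)$, $t>0$, with $\varphi$ smooth and $\varphi(0)\ne0$, such as a tapered Ricker wavelet. The Sobolev index has not been optimized.

Let $\tau$ be the travel time, that is, the distance in the complete metric $m\,|dz|^2$, and let $\tau_a:=\tau(a,\cdot)$. Define

$$\phi_i:=\tau_{s_i}+\tau_{r_i},\qquad E_i:=\{\phi_i<t_i\},\qquad \theta_i(x):=\inf_\Omega\phi_i,\qquad I(x):=\{i: t_i>\theta_i(x)\}.$$

We call $\theta_i(x)$ the *first scattered arrival*. For every model it is at most the sea-floor reflection time:

$$\theta_i(x)\le\theta_i^0:=\sqrt{4H^2+|s_i-r_i|^2}.$$

The data are called *muted* if $t_i>\theta_i^0$ for all $i\in I$. Then $I(x)=I$ for all $x$.

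Write $P^{-1}$ for the causal solution operator and $*$ for convolution in time. For $a\in\Gamma$, let $G_a$ be the causal solution of $PG_a=\delta(t)\delta_a$. We use finite propagation speed with respect to $\tau$. We also use the integrated energy inequality

$$\Big\|\sup_{t\le T}|P^{-1}S(\cdot,t)|\Big\|_{L^2}\le C\int_{-\infty}^T(T-t)\,\|S(\cdot,t)\|_{L^2}\,dt,\tag{3}$$

in which $C$ depends only on the upper and lower bounds of $m$. For differentiability in a related setting, see [11].

**Proposition 2.3** (Derivatives). *The map $F$ is smooth, and $x_j\rightharpoonup x$ implies $F^{(l)}(x_j)\to F^{(l)}(x)$ in norm for $l=0,1,2$. For $\dot x\in X$ and $k=m\dot x$,*

$$F_i'(x)\dot x=-\int_\Omega k\,g_i\,dz,\qquad F_i''(x)[\dot x,\dot x]=2Q_i(k)-\int_\Omega k\dot x\,g_i\,dz,\tag{4}$$

*where $g_i(z):=(f''*G_{s_i}*G_{r_i})(z,t_i)$ is continuous on $\Omega$ and*

$$Q_i(k):=\int_\Omega k(z)\,\Big(G_{r_i}*P^{-1}\big(k\,f^{(4)}*G_{s_i}\big)\Big)(z,t_i)\,dz.\tag{5}$$

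*Both $g_i$ and the integrand in (5) vanish outside $E_i$. If $i\notin I(x)$, then $F_i$, $F_i'$ and $F_i''$ vanish at $x$.*

*Proof.* Apply the energy inequality to time derivatives of $v=P^{-1}S$ and use $\Delta v=m\partial_t^2v-S$. It follows that $P^{-1}$ maps smooth causal $L^2$-valued functions of $t$ to smooth causal $H^2$-valued ones, with a fixed loss of time derivatives. The bounds are uniform for $m$ between two positive constants.

Since $H^2\subset C$ and $u_s-u_s^0=-P^{-1}((m-1)\partial_t^2u_s^0)$, the map $F$ is well defined. The same argument with an arbitrary test function in place of $f$ shows that $G_a(z,\cdot)$ depends continuously on $z\in\Omega$ as a causal distribution of fixed order. Hence $g_i$ is continuous.

Iterating

$$P_{m+k}^{-1}=P_m^{-1}-P_{m+k}^{-1}\,k\,\partial_t^2P_m^{-1}$$

gives smooth dependence on $m-1\in L^\infty(\Omega)$, with Taylor terms $(-P^{-1}k\partial_t^2)^lu_s$. By reciprocity, $(P^{-1}S)(r,t)=\int (G_r*S)(z,t)\,dz$. This and the chain rule give (4). The support statements follow from finite propagation speed and the triangle inequality.

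On a ball of $X$ the speeds are uniformly bounded. There $F$ factors through the restriction map $X\to L^\infty(K)$ for some bounded set $K$. This map is compact, which proves the assertion on weak convergence.

Let $i\notin I(x)$. Then $E_i\cap\Omega=\emptyset$, so both derivatives vanish. In the water, $v=u_{s_i}-u_{s_i}^0$ solves the homogeneous wave equation with speed $1$. On $\partial\Omega$ we have $\tau_a(z)\le|z-a|$ for $a\in\Gamma$, so $v(z,t)=0$ there for $t\le\tau_{s_i}(z)$. The backward cone of $(r_i,t_i)$ meets $\partial\Omega$ only at times $t\le t_i-\tau_{r_i}(z)\le\tau_{s_i}(z)$. The energy inequality in the part of this cone lying in the water gives $v(r_i,t_i)=0$. □

## 3. The deepest visible point

In this section and the next we fix $x\in X$ and a nonzero $w\in Y$ supported in $I(x)$. Put $g:=\sum_iw_ig_i$. By (4), $F'(x)^*w=0$ holds if and only if $g=0$ on $\Omega$.

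Let $p$ maximize $z\cdot\mathbf e$ on the compact set $\bigcup_{w_i\ne0}\overline{E_i}$. Then $p\in\Omega$. Call $i$ *active* if $w_i\ne0$ and $p\in\overline{E_i}$. Since $E_i$ is open, every active $i$ satisfies

$$\phi_i(p)=t_i,\qquad \phi_i(z)\ge t_i\quad\text{whenever }(z-p)\cdot\mathbf e\ge0.\tag{6}$$

A *branch* is a triple $\beta=(i,\gamma,\gamma')$ in which $i$ is active and $\gamma,\gamma'$ are minimizing geodesics from $s_i$ and $r_i$ to $p$. Let $\xi_\gamma$ be the Euclidean unit tangent with which $\gamma$ arrives at $p$.

Part (b) of the next lemma adapts the argument that a distance function fails to be semiconvex at its cut locus [3].

**Lemma 3.1** (Reflection geometry).

(a) *For every branch there are $\lambda_\beta\ge0$ and a vector $\eta_\beta$ with*
$$\xi_\gamma=\lambda_\beta\mathbf e+\eta_\beta,\qquad \xi_{\gamma'}=\lambda_\beta\mathbf e-\eta_\beta,\qquad|\eta_\beta|^2=1-\lambda_\beta^2 .$$

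(b) *The endpoints of $\gamma$ are not conjugate, nor are those of $\gamma'$. There are finitely many branches.*

(c) *Put $\lambda:=\max_\beta\lambda_\beta$, and call $\beta$ leading if $\lambda_\beta=\lambda$. Leading branches have $\eta_\beta\perp\mathbf e$. Distinct leading branches have $\eta_\beta\ne\pm\eta_{\tilde\beta}$.*

(d) *In case I there is exactly one leading branch.*

*Proof.* (a) Let $b\cdot\mathbf e\ge0$. Choose vector fields $V,V'$ along $\gamma,\gamma'$ that vanish at the initial points and equal $b$ at $p$. By (6), the total length $L(\epsilon)$ of the curves $\gamma+\epsilon V$ and $\gamma'+\epsilon V'$ satisfies $L(\epsilon)\ge L(0)$ for $\epsilon\ge0$. Thus

$$L'(0)=\nu(p)^{-1}(\xi_\gamma+\xi_{\gamma'})\cdot b\ge0$$

for all such $b$. This means $\xi_\gamma+\xi_{\gamma'}=2\lambda_\beta\mathbf e$ with $\lambda_\beta\ge0$. The vector $\eta_\beta:=(\xi_\gamma-\xi_{\gamma'})/2$ is orthogonal to this sum, and (a) follows.

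(b) Suppose a nontrivial Jacobi field $\mathcal J$ along $\gamma$ vanishes at both ends. Its covariant derivative $\iota$ at $p$ is nonzero and orthogonal to $\xi_\gamma$. If $\lambda_\beta>0$, then $\xi_\gamma\cdot\mathbf e>0$, so $\iota$ is not vertical, and we let $b$ be its horizontal part. If $\lambda_\beta=0$, we take $b=\pm\iota$ with $b\cdot\mathbf e\ge0$. In both situations $b\cdot\iota\ne0$ and $L'(0)=0$. Therefore $L''(0)\ge0$ for every choice of $V,V'$.

Replace $V$ by $V+M\mathcal J$ with $M\in\mathbb R$. By the second variation formula, $L''(0)$ changes by $2M\,m(p)\,b\cdot\iota$. There is no term in $M^2$, because the index form vanishes on $(\mathcal J,\mathcal J)$. A suitable $M$ makes $L''(0)$ negative, a contradiction. The same argument applies to $\gamma'$. The initial vectors of the minimizing geodesics thus form a compact discrete set, which is finite.

(c) If $\lambda>0$, orthogonality was shown in (a). Let $\lambda=0$ and let $i$ be active. Take $z_n\in E_i$ with $z_n\to p$. By the triangle inequality, minimizing geodesics from $s_i$ and $r_i$ to $z_n$ lie in $E_i$. A subsequence converges to a branch $(i,\gamma,\gamma')$ whose geodesics are nowhere deeper than $p$. Hence $\xi_\gamma\cdot\mathbf e\ge0$ and $\xi_{\gamma'}\cdot\mathbf e\ge0$. The sum of these tangents is zero, so both are horizontal. For any other minimizing geodesic $\tilde\gamma$ from $s_i$, the branch $(i,\tilde\gamma,\gamma')$ gives $\xi_{\tilde\gamma}=-\xi_{\gamma'}$. So all $\eta_\beta$ are horizontal.

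A geodesic followed backwards from $p$ meets $\Gamma$ at most once, since it then continues upwards on a straight line. Thus $\xi_\gamma$ determines $\gamma$ together with its initial point. If two leading branches have $\eta_\beta=\pm\eta_{\tilde\beta}$, they consist of the same two geodesics. They have the same unordered pair of initial points and the same total length, and hence the same index $i$ by (A1). If $s_i\ne r_i$, the branches coincide. If $s_i=r_i$, then (a) applied to $(i,\gamma,\gamma)$ and $(i,\gamma',\gamma')$ gives $\xi_\gamma=\xi_{\gamma'}=\mathbf e$, and they coincide again.

(d) For $d=2$, horizontal vectors of equal length agree up to sign, so (c) applies. For a common source, let $\beta=(i,\gamma,\gamma')$ and $\tilde\beta=(\tilde\imath,\tilde\gamma,\tilde\gamma')$ be leading. Then $(i,\tilde\gamma,\gamma')$ is a branch, so $\xi_{\tilde\gamma}+\xi_{\gamma'}$ is vertical. This gives $\eta_{\tilde\beta}=\eta_\beta$. □

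Part (b) permits a progressing wave expansion at $p$, a classical tool in hyperbolic inverse problems [17]. Appendix A proves the version we need. Put $\kappa:=\delta$ for $d=3$. For $d=2$ put $\kappa(t):=t_+^{-1/2}/\sqrt\pi$, so that $\kappa*\kappa$ is the Heaviside function.

**Lemma 3.2** (Leading wave front). *Let $a\in\Gamma$, and suppose that $p$ is not conjugate to $a$ along any minimizing geodesic $\gamma$. Then there is $\epsilon>0$ such that, for $z$ near $p$ and on the interval $t<\tau_a(p)+\epsilon$,*

$$G_a(z,\cdot)=\kappa*\Big(\sum_\gamma A_\gamma(z)\,\delta(\cdot-\tau_\gamma(z))+B_a(z,\cdot)\Big).$$

*Here $A_\gamma>0$ is continuous, $\tau_\gamma\in C^2$, $\tau_\gamma(p)=\tau_a(p)$, $\nabla\tau_\gamma(p)=\xi_\gamma/\nu(p)$, and $\tau_a=\min_\gamma\tau_\gamma$. The function $B_a$ is bounded and vanishes for $t<\tau_a(z)$.*

For a branch $\beta=(i,\gamma,\gamma')$ define, near $p$,

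$$c_\beta:=w_iA_\gamma A_{\gamma'},\qquad\psi_\beta:=t_i-\tau_\gamma-\tau_{\gamma'},\qquad\psi:=\max_\beta\psi_\beta .$$

Inactive samples do not contribute to $g$ near $p$. For active samples, the identity $\phi_i(p)=t_i$ shows that only the times covered by Lemma 3.2 enter $g_i$. With $h:=f''*\kappa*\kappa=f^{(d-1)}$ we obtain

$$g(z)=\sum_\beta c_\beta(z)\,h(\psi_\beta(z))+O\Big(\int_{-\infty}^{\psi(z)}|h(t)|\,dt\Big).\tag{7}$$

The function $h$ vanishes to infinite order at $0$ and may change sign infinitely often. The next lemma provides points at which (7) can nevertheless be evaluated.

**Lemma 3.3** (Choice of scales). *Let $q$ be a derivative of $f$ and let $t_*>0$. There are positive numbers $\sigma_n\to0$ with $q(\sigma_n)\ne0$ such that, with $\ell_n:=\sigma_n/n$,*

$$|q(t)|\le|q(\sigma_n)|\,\mathrm e^{(t-\sigma_n)/\ell_n}\quad\text{for }t\le t_*.\tag{8}$$

*Moreover, for large $n$ there are points $p_n\to p$ with $\psi(p_n)=\sigma_n$ and*

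$$(\psi_\beta(p_n)-\sigma_n)/\ell_n\to-\infty\quad\text{for every non-leading }\beta.\tag{9}$$

*Proof.* Since $q$ is flat at $0$, the function $|q(t)|t^{-n}$ attains a positive maximum on $(0,t_*]$ at some $\sigma_n$. Thus $|q(t)|\le|q(\sigma_n)|(t/\sigma_n)^n$ on this interval, which implies (8). If $\sigma_n\ge c>0$ along a subsequence, then $q=0$ on $(0,c)$, contrary to (A2).

If $\lambda>0$, we use the expansion $\psi_\beta(p-\rho\mathbf e)=2\lambda_\beta\rho/\nu(p)+O(\rho^2)$. It provides $p_n$ vertically above $p$ with $\psi(p_n)=\sigma_n$ and $\psi_\beta(p_n)/\sigma_n\to\lambda_\beta/\lambda$. This gives (9).

If $\lambda=0$, all branches are leading. As $p$ lies in the closure of $\{\psi>0\}$, we may take for $p_n$ a point of $\{\psi\ge\sigma_n\}$ nearest to $p$. □

**Theorem 3.4** (Linear independence). *In case I, the functionals $F_i'(x)$, $i\in I(x)$, are linearly independent for every $x\in X$.*

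*Proof.* Let $w\neq0$ be supported in $I(x)$, and let $\beta$ be the unique leading branch. Apply Lemma 3.3 with $q=h$. By (9), $\psi_\beta(p_n)=\sigma_n$ for large $n$. By (8) and (9), the other branches contribute $o(|h(\sigma_n)|)$ to (7) at $p_n$, and the remainder is $O(\ell_n|h(\sigma_n)|)$. Hence

$$g(p_n)/h(\sigma_n)\to c_\beta(p)\ne0 .$$

So $g$ does not vanish identically on $\Omega$, and $F'(x)^*w\ne0$. □

## 4. Double scattering in three dimensions

In case II several leading branches may occur. If their contributions to $g$ cancel, the rescaled second derivative turns out to have mean zero over the azimuth without vanishing identically. This produces negative curvature. The grazing situation $\lambda=0$ needs a separate argument.

**Theorem 4.1** (Negative curvature). *In case II, let $x\in X$, and let $w\ne0$ be supported in $I(x)$ with $F'(x)^*w=0$. Then the quadratic form $\langle w,F''(x)[\cdot,\cdot]\rangle$ is negative definite on subspaces of $X$ of arbitrarily large dimension.*

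*Proof.* We have $g=0$ on $\Omega$. By (4), it suffices to prove the assertion for $Q:=\sum_iw_iQ_i$ on $C_c^\infty(\Omega)$. Replacing $(f,w)$ by $(-f,-w)$ if necessary, we assume $f^{(6)}\ge0$ on $(0,t_*]$. Then $q:=f^{(4)}$ is nonnegative, nondecreasing and convex on $(-\infty,t_*]$. Apply Lemma 3.3 to $q$.

**Step 1: The limit of the cancellation.** The functions $q_n(\alpha):=q(\sigma_n+\ell_n\alpha)/q(\sigma_n)$ are convex and satisfy $0\le q_n\le\mathrm e^\alpha$ on intervals exhausting $\mathbb R$. A subsequence converges locally uniformly to a continuous nondecreasing $q_\infty$ with

$$0\le q_\infty(\alpha)\le\mathrm e^\alpha,\qquad q_\infty(0)=1 .$$

Along a further subsequence, $(\psi_\beta(p_n)-\sigma_n)/\ell_n\to\alpha_\beta\in[-\infty,0]$ for every branch, and at least one $\alpha_\beta$ is zero. Let $\mathcal B$ be the set of branches with $\alpha_\beta>-\infty$. They are leading by (9). For $\beta\in\mathcal B$ put

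$$\omega_\beta(\alpha):=c_\beta(p)\,q_\infty(\alpha+\alpha_\beta).$$

Each $\omega_\beta$ has one sign, is not identically zero, and is $O(\mathrm e^\alpha)$.

Introduce the coordinate $\zeta$ by $z=p_n+\nu(p)\ell_n\zeta$. Divide (7) by $\ell_n^2q(\sigma_n)$ and use $h(t)=\int_0^\infty\rho\,q(t-\rho)\,d\rho$. By (8) the remainder becomes $O(\ell_n)$. Dominated convergence yields

$$\sum_{\beta\in\mathcal B}\int_0^\infty\rho\;\omega_\beta(-2\lambda\,\mathbf e\cdot\zeta-\rho)\,d\rho=0\quad\text{for all }\zeta\in\mathbb R^3.\tag{10}$$

**Step 2: The limit of the quadratic form.** For $k\in C_c^\infty(\mathbb R^3)$ put $k_n(z):=k(\zeta)$. We claim that

$$\frac{Q(k_n)}{(\nu(p)\ell_n)^5q(\sigma_n)}\to Q_\infty(k):=\iint\frac{k(\zeta)k(\zeta')}{4\pi|\zeta-\zeta'|}\,W(\zeta,\zeta')\,d\zeta\,d\zeta',\tag{11}$$

where

$$W(\zeta,\zeta'):=\sum_{\beta\in\mathcal B}\omega_\beta\big(-\lambda\,\mathbf e\cdot(\zeta+\zeta')+\eta_\beta\cdot(\zeta-\zeta')-|\zeta-\zeta'|\big).$$

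For large $n$ only active samples contribute. Fix one, and insert Lemma 3.2 for both Green's functions in (5). On $\operatorname{supp}k_n$, all travel times differ from their values at $p_n$ by $O(\ell_n)$. Thus only times $t\le T_n:=t_i-\tau_{r_i}(p_n)+C\ell_n$ matter, and for these

$$t-\tau_{s_i}(z)\le\sigma_n+(t-T_n)+C'\ell_n .$$

By (8), the source $k_nA_\gamma q(t-\tau_\gamma)$ has $L^2$-norm at most $C\ell_n^{3/2}q(\sigma_n)\mathrm e^{(t-T_n)/\ell_n}$. The source $k_n\,q*B_{s_i}$ obeys this bound with an extra factor $\ell_n$.

By (3) and the Cauchy–Schwarz inequality, each resulting term of (5) is $O(\ell_n^5q(\sigma_n))$. Terms containing $B_{s_i}$ gain the factor $\ell_n$. Terms containing $B_{r_i}$ gain a factor $O(\sigma_n)$, because their outer time integral extends only over $[\tau_{s_i}(z),\,t_i-\tau_{r_i}(z)]$. All of these disappear in (11).

One term remains for each branch. Set $t=t_i-\tau_{\gamma'}(p_n)+\ell_n\alpha$. Then

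$$P=(\nu(p)\ell_n)^{-2}P_n,\qquad P_n=m_n\partial_\alpha^2-\Delta_\zeta,$$

where $m_n=m/m(p)$ is uniformly bounded above and below and tends to $1$ locally uniformly in $\zeta$. The normalized sources satisfy

$$S_n:=kA_\gamma\,\frac{q(t-\tau_\gamma)}{q(\sigma_n)}\to S:=kA_\gamma(p)\,q_\infty(\alpha+\alpha_\beta-\xi_\gamma\cdot\zeta),$$

with $S=0$ if $\beta\notin\mathcal B$. They are dominated by $C|k|\mathrm e^\alpha$, so they converge in the norm on the right of (3).

Let $\Box=\partial_\alpha^2-\Delta_\zeta$. For a test function $\varphi$,

$$(P_n^{-1}-\Box^{-1})\varphi=P_n^{-1}\big((1-m_n)\partial_\alpha^2\Box^{-1}\varphi\big)\to0$$

in the norm on the left of (3). Since (3) is uniform in $n$, density gives $P_n^{-1}S_n\to\Box^{-1}S$ in that norm.

The normalized branch term equals $w_i\int kA_{\gamma'}P_n^{-1}S_n\,d\zeta$, with the integrand evaluated at

$$\alpha=(\tau_{\gamma'}(p_n)-\tau_{\gamma'}(z))/\ell_n\to-\xi_{\gamma'}\cdot\zeta .$$

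The function $\Box^{-1}S$ is continuous and is given by the retarded potential. Together with Lemma 3.1(a), this proves (11).

**Step 3: A negative direction if $\lambda>0$.** Differentiating (10) twice in the direction $\mathbf e$ gives $\sum_{\mathcal B}\omega_\beta\equiv0$. In particular $\mathcal B$ has at least two elements. By Lemma 3.1, the $\eta_\beta$ are therefore horizontal vectors of the same nonzero length.

Rotating $k$ about the vertical axis has the same effect on $Q_\infty$ as rotating all $\eta_\beta$. After averaging over these rotations, the $\beta$-term depends on $\beta$ only through $\omega_\beta$, and it does so linearly. The average of $Q_\infty$ over the rotations of $k$ is thus zero.

Suppose $Q_\infty\ge0$. Then $Q_\infty=0$, and hence $W(\zeta,\zeta')+W(\zeta',\zeta)=0$. Since $\lambda>0$, this says

$$\sum_{\beta\in\mathcal B}\big[\omega_\beta(\alpha+\eta_\beta\cdot b)+\omega_\beta(\alpha-\eta_\beta\cdot b)\big]=0\quad\text{for all }\alpha\in\mathbb R,\ b\in\mathbb R^3 .$$

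Fix $\beta\in\mathcal B$ and $\alpha_0\in\mathbb R$. Take $b=L\eta_\beta$ and $\alpha=\alpha_0-L|\eta_\beta|^2$, and let $L\to\infty$. By Lemma 3.1(c), all arguments but one tend to $-\infty$. We get $\omega_\beta(\alpha_0)=0$ for every $\alpha_0$, a contradiction.

**Step 4: A negative direction if $\lambda=0$.** A term of (10) with $\alpha_\beta=0$ is nonzero, so some term is negative. For the corresponding $\beta$, monotonicity of $q_\infty$ gives $\omega_\beta\le0$ and $\omega_\beta(0)<0$.

Now $|\eta_\beta|=1$. Take

$$k(\zeta)=k_1(\zeta\cdot\eta_\beta/L)\,k_2(\zeta^\perp),$$

where $\zeta^\perp$ is the component orthogonal to $\eta_\beta$ and $k_1,k_2\ge0$ are test functions equal to $1$ on the unit ball. Put $\rho=(\zeta-\zeta')\cdot\eta_\beta$. For $\rho>0$ the argument of $\omega_\beta$ in $W$ lies in $[-C/\rho,0]$. The $\beta$-term of $Q_\infty(k)$ is therefore at most $-cL\int_{L_0}^Ld\rho/\rho$, with $c,L_0>0$ independent of $L$.

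For every other $\tilde\beta\in\mathcal B$ we have $|\eta_{\tilde\beta}\cdot\eta_\beta|<1$. The argument of $\omega_{\tilde\beta}$ is then at most $C-c|\rho|$, and its term is $O(L)$. Hence $Q_\infty(k)<0$ for large $L$.

**Step 5: Many directions.** The form $Q_\infty$ is invariant under horizontal translations. Moreover, $W$ is bounded when $\zeta,\zeta'$ lie in a horizontal slab. The cross terms between horizontal translates of a negative direction therefore tend to zero with their separation. Any prescribed number of widely separated translates spans a space on which $Q_\infty$ is negative definite. By (11) and polarization, $Q$ is negative definite on the rescaled space for large $n$. □

## 5. Local minima and the penalty method

We first treat arbitrary data, which may be noisy and need not be muted.

**Theorem 5.1** (Local minimizers). *Under Assumption 2.1, let $y\in Y$ and let $x$ be a stationary point of $J_y$. In case I,*

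$$F_i(x)=y_i\ \text{ if }t_i>\theta_i(x),\qquad F_i(x)=0\ \text{ if }t_i\le\theta_i(x).\tag{12}$$

*In case II, either (12) holds or $J_y''(x)$ is negative definite on subspaces of arbitrarily large dimension. In both cases every local minimizer satisfies (12).*

*If the data are muted, or more generally if $y_i=0$ whenever $t_i\le\theta_i^0$, then (12) implies $F(x)=y$.*

*Proof.* The second part of (12) is contained in Proposition 2.3. Put $w_i=F_i(x)-y_i$ for $i\in I(x)$ and $w_i=0$ otherwise. By the same proposition, $F'(x)^*w=\nabla J_y(x)=0$ and

$$J_y''(x)[\dot x,\dot x]=\|F'(x)\dot x\|^2+\langle w,F''(x)[\dot x,\dot x]\rangle .$$

In case I, Theorem 3.4 gives $w=0$. In case II with $w\ne0$, intersect the subspaces of Theorem 4.1 with $\ker F'(x)$, which has finite codimension. The last assertion follows from $\theta_i(x)\le\theta_i^0$. □

**Remark 5.2.** The condition on early samples cannot be dropped. Take a single sample with $s\ne r$ and $2H<t<\theta^0$. A sufficiently fast and shallow layer gives a model $x^+$ with $\theta(x^+)<t$. By Theorem 3.4 we may perturb it so that $y:=F(x^+)\ne0$. Near $x=0$, however, $\theta(x)>t$, and $F$ vanishes identically. Thus $0$ is a spurious local minimizer for exact data.

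We turn to other distances and to discretized models. A map is *open at* a point if it sends every neighborhood of that point onto a neighborhood of its image. We use the following theorem from geometric control [1, Theorem 20.3].

*Let $\Psi$ be a smooth map between finite-dimensional spaces. Suppose that for every nonzero $w\perp\operatorname{ran}\Psi'(x)$, the form $\langle w,\Psi''(x)\rangle$ is negative definite on a subspace of $\ker\Psi'(x)$ of dimension at least $\operatorname{codim}\operatorname{ran}\Psi'(x)$. Then $\Psi$ is open at $x$.*

Let $X_1\subset X_2\subset\dots$ be finite-dimensional subspaces with dense union in $X$, and let $\Pi_j$ be the orthogonal projection onto $X_j$.

**Theorem 5.3** (Openness). *Under Assumption 2.1, let the data be muted. For every $\rho>0$ there is $j_0$ such that the restriction of $F$ to $x+X_j$ is open at $x$ whenever $\|x\|\le\rho$ and $j\ge j_0$. In particular, $F\colon X\to Y$ is an open map. In case I one can choose $j_0$ and $c>0$ such that also*

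$$\|\Pi_jF'(x)^*w\|\ge c\|w\|\quad\text{for }\|x\|\le\rho,\ j\ge j_0,\ w\in Y.\tag{13}$$

*Proof.* Suppose (13) fails for all $j_0$ and $c$. Along a sequence $j\to\infty$ there are then $x_j\rightharpoonup x$ and unit vectors $w_j\to w$ with $\Pi_jF'(x_j)^*w_j\to0$. Proposition 2.3 gives $F'(x)^*w=0$, contrary to Theorem 3.4. This proves (13), and openness in case I follows from the implicit function theorem.

In case II put $N=\dim Y$. A subspace of dimension $2N$ meets the kernel of any $F'(x)$ in dimension at least $N$. If the assertion fails, the quoted theorem therefore yields a sequence $j\to\infty$, points $x_j\rightharpoonup x$ and unit vectors $w_j\to w$ with two properties: $\Pi_jF'(x_j)^*w_j=0$, and $\langle w_j,F''(x_j)\rangle$ is not negative definite on any $2N$-dimensional subspace of $X_j$.

Again $F'(x)^*w=0$. By Theorem 4.1, $\langle w,F''(x)\rangle$ is negative definite on a space $V$ of dimension $2N$. By Proposition 2.3, for large $j$ the space $\Pi_jV$ has dimension $2N$ and $\langle w_j,F''(x_j)\rangle$ is negative definite on it. This is a contradiction. □

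**Corollary 5.4** (Arbitrary distances). *Under the hypotheses of Theorem 5.3, let $D\colon Y\to\mathbb R$ be any function. Then $x$ is a local minimizer of $D\circ F$ if and only if $F(x)$ is a local minimizer of $D$. In particular, if $\Phi\colon Y\to Y$ is continuous and injective, every local minimizer of (2) solves (1). The same statements hold on $X_j$, $j\ge j_0$, at points with $\|x\|\le\rho$.*

*Proof.* The equivalence follows from continuity and openness of $F$. By invariance of domain, $\Phi$ is open, so the same argument applies to $\Phi\circ F$. □

Finally we consider the penalty method of [9] for minimizing $R(x)$ subject to $F(x)=y$. Let $R\colon X\to[0,\infty)$ be strongly convex with Lipschitz continuous gradient. Let $\Phi\colon Y\to Y$ be injective and $C^1$ with everywhere invertible derivative; the identity is allowed. Choose $\varepsilon_n\to0$ and $0<v_n\to\infty$ with $v_n\le v_{n+1}\le bv_n$ for some constant $b$.

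With $\Lambda_n:=R+v_nd_y$ and an arbitrary $x_0\in X$, consider any sequence satisfying

$$\|\nabla\Lambda_n(x_n)\|\le\varepsilon_n,\qquad\Lambda_n(x_n)\le\Lambda_n(x_{n-1}).\tag{14}$$

The second condition holds for a descent method started at the previous iterate. The proof below follows the classical analysis of quadratic penalties [14, Section 17.1], with (13) supplying the constraint qualification.

**Theorem 5.5** (Penalty method without convexity). *Under Assumption 2.1, consider case I with muted data. For every $y\in Y$, a sequence satisfying (14) has one of the following two properties.*

(i) *$\|x_n\|\to\infty$.*

(ii) *The sequence is relatively compact, $d_y(x_n)=O(v_n^{-2})$, and every accumulation point $x$ satisfies $F(x)=y$ and the Lagrange condition $\nabla R(x)\in\operatorname{ran}F'(x)^*$.*

*For each $L>0$ there is $v(L)$, independent of $y$, such that (ii) holds as soon as $R(x_M)\le L$ for one index $M\ge1$ with $v_M\ge v(L)$.*

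*Proof.* Put $\Psi=\Phi\circ F$ and $\mu_n=v_n(\Psi(x_n)-\Phi(y))$. The set $\{R\le L+1\}$ is bounded, and so is its image under $F$. By (13), $\|\Psi'(x)^*w\|\ge c\|w\|$ on this set for some $c>0$. Whenever $R(x_n)\le L+1$, condition (14) therefore gives

$$c\|\mu_n\|\le\|\nabla R(x_n)\|+\varepsilon_n,\qquad\text{hence}\qquad d_y(x_n)\le C_Lv_n^{-2}.$$

For such $n$,

$$\Lambda_{n+1}(x_{n+1})\le\Lambda_n(x_n)+(v_{n+1}-v_n)d_y(x_n)\le\Lambda_n(x_n)+bC_L\big(v_n^{-1}-v_{n+1}^{-1}\big).$$

Let $v(L):=(1+b)C_L$. If $R(x_M)\le L$ and $v_M\ge v(L)$, induction yields

$$R(x_n)\le\Lambda_n(x_n)\le L+(1+b)C_L/v_M\le L+1\quad\text{for all }n\ge M.$$

Such $L$ and $M$ exist unless (i) holds.

Now $(x_n)$ and $(\mu_n)$ are bounded. Every subsequence has a further subsequence with $x_n\rightharpoonup x$ and $\mu_n\to\mu$. By Proposition 2.3 and (14), $\nabla R(x_n)\to-\Psi'(x)^*\mu$ in norm. Strong monotonicity of $\nabla R$ shows that this subsequence is Cauchy. In the limit, $\Psi(x)=\Phi(y)$ and $\nabla R(x)=-\Psi'(x)^*\mu$, which gives (ii). □

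## 6. Conclusion and Outlook

For smooth media and finitely many samples satisfying Assumption 2.1, spurious local minima of the least-squares functional arise only from signals that the current model is too slow to produce. Muting up to the sea-floor reflection time removes them. In this regime a learned distance has no spurious minima left to eliminate, although it may still improve conditioning and influence which solution is found.

The results are qualitative. They do not contradict the stagnation observed in [9] on a fixed pixel grid, and an exact fit of finitely many samples need not be close to the true medium. The following questions remain open:

- How do $c$ and $j_0$ in Theorem 5.3 depend on the frequency and the number of samples? A very small $c$ allows plateaus that behave like minima in computations.
- Can alternative (i) of Theorem 5.5 be excluded for $y\in F(X)$? It necessarily occurs for $y\notin F(X)$.
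- What holds for discontinuous media, active bounds on the wave speed, or continuously recorded traces?
- Do the saddle points permitted by Theorem 5.1 in case II actually occur?

## Appendix A. The leading wave front

*Proof of Lemma 3.2.* The exponential map $\exp_a$ of the metric $m|dz|^2$ is of class $C^{11}$ and is a translation near $0$. The minimizing geodesics correspond to finitely many vectors $v_\gamma$ with $\exp_av_\gamma=p$ and $|v_\gamma|=\tau_a(p)$. Let $v_\gamma(z)$ be the associated local inverses of $\exp_a$, and put $\tau_\gamma(z):=|v_\gamma(z)|$.

By compactness, if $z$ is close to $p$ and $\epsilon$ is small, every preimage of $z$ of length less than $\tau_a(p)+\epsilon$ is one of the $v_\gamma(z)$. Together with the Gauss lemma, this gives the assertions on $\tau_\gamma$.

We use Hadamard's construction [10, Section 17.4]. Let $\mathcal O$ be the open star-shaped set of all $v$ such that $d\exp_a$ is invertible along $[0,1]v$. It contains the segments $[0,1]v_\gamma$. On $\mathcal O$, the pull-back of $m^{-1}\Delta$ has the form

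$$\mathcal L=\nabla\cdot\mathsf M\nabla+\mathsf b\cdot\nabla,\qquad\mathsf M\in C^{10},\quad\mathsf b\in C^9,\quad\mathsf M(v)v=v,$$

and $\mathcal L=\Delta$ near $0$.

Let $Z_j(t,v)$ be the causal Riesz distributions, which are positive multiples of $\chi_+^{\,j+(1-d)/2}(t^2-|v|^2)$. They are normalized by $\Box Z_0=\delta$ and, for $j\ge1$, by $\Box Z_j=jZ_{j-1}$ and $-2\nabla_vZ_j=vZ_{j-1}$. Solve the transport equations

$$v\cdot\nabla U_j+\big(j+\tfrac12\mathsf b\cdot v\big)U_j=\mathcal LU_{j-1},\qquad j=0,\dots,3,\qquad U_{-1}=0,$$

along rays, with $U_0=1$ and $U_1=U_2=U_3=0$ near the origin. Then $U_0>0$, $U_j\in C^{9-2j}$, and

$$(\partial_t^2-\mathcal L)\sum_{j=0}^3U_jZ_j=\delta-(\mathcal LU_3)Z_3 .$$

Choose $\chi\in C_c^\infty(\mathcal O)$ equal to $1$ near the segments $[0,1]v_\gamma$, and set

$$\widetilde G(z,t):=\sum_{v:\ \exp_av=z}\chi(v)\sum_{j=0}^3U_j(v)Z_j(t,v).$$

The number of terms is bounded, since $\exp_a$ is a local diffeomorphism on $\mathcal O$. We have $P\widetilde G=\delta(t)\delta_a+S_1+S_2$, where $S_1$ comes from $\chi(\mathcal LU_3)Z_3$ and $S_2$ contains the derivatives of $\chi$.

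The term $S_2$ is supported at points $(\exp_av,t)$ with $v\in\operatorname{supp}\nabla\chi$ and $t\ge|v|$. For such $v$,

$$|v|+\tau(\exp_av,p)>\tau_a(p),$$

because equality would put $v$ on one of the segments. By compactness the gap is uniform. Finite propagation speed, applied after mollification in time, shows that $P^{-1}S_2=0$ for $z$ near $p$ and $t<\tau_a(p)+\epsilon$, provided $\epsilon$ is small.

The exponent in $Z_3$ is at least $2$. Hence $S_1$, $\partial_tS_1$ and $\partial_t^2S_1$ are bounded on bounded time intervals, and they have compact spatial support. For $V=P^{-1}S_1$, the energy inequality bounds $\partial_tV$ and $\partial_t^3V$ in $L^2$. The equation $\Delta\partial_tV=m\partial_t^3V-\partial_tS_1$ then bounds $\partial_tV$ in $H^2\subset L^\infty$.

In the stated region we thus have

$$G_a(z,t)=\sum_\gamma\sum_{j=0}^3U_j(v_\gamma(z))\,Z_j(t,v_\gamma(z))-V(z,t),$$

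where $V$ is uniformly Lipschitz in $t$ and vanishes for $t<\tau_a(z)$.

For $d=3$, $Z_0=\delta(t-|v|)/(4\pi|v|)$ and all other terms are bounded, which proves the lemma.

For $d=2$, $Z_0=(2\pi)^{-1}(t^2-|v|^2)_+^{-1/2}$ for $t>0$. Therefore

$$G_a=\sum_\gamma A_\gamma\,\kappa(t-\tau_\gamma)+\mathcal R,$$

with $A_\gamma$ positive and continuous. The remainder $\mathcal R$ is absolutely continuous in $t$, vanishes for $t<\tau_a(z)$, and satisfies

$$|\partial_t\mathcal R|\le C\Big(1+\sum_\gamma\kappa(t-\tau_\gamma)\Big).$$

Consequently $B_a:=\kappa*\partial_t\mathcal R$ is bounded, has the required support, and satisfies $\kappa*B_a=\mathcal R$. □

## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, vol. 87 of Encyclopaedia of Mathematical Sciences, Springer, Berlin, 2004.

[2] G. S. Alberti, R. Petit, C. Poon, and I. Waldspurger, *On the nonconvexity issue in the radial Calderón problem*, SIAM Journal on Imaging Sciences, 19 (2026), pp. 1300–1324.

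[3] D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschläger, *A Riemannian interpolation inequality à la Borell, Brascamp and Lieb*, Inventiones Mathematicae, 146 (2001), pp. 219–257.

[4] M. Eller, R. Griesmaier, and A. Rieder, *Tangential cone condition for the full waveform forward operator in the viscoelastic regime: The nonlocal case*, SIAM Journal on Applied Mathematics, 84 (2024), pp. 412–432.

[5] M. Eller and A. Rieder, *Tangential cone condition and Lipschitz stability for the full waveform forward operator in the acoustic regime*, Inverse Problems, 37 (2021), p. 085011.

[6] B. Engquist and Y. Yang, *Optimal transport based seismic inversion: beyond cycle skipping*, Communications on Pure and Applied Mathematics, 75 (2022), pp. 2201–2244.

[7] O. Gauthier, J. Virieux, and A. Tarantola, *Two-dimensional nonlinear inversion of seismic waveforms: Numerical results*, Geophysics, 51 (1986), pp. 1387–1403.

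[8] D. Hämmerling, L. Pieronek, and A. Rieder, *Learned distance functionals and the Landweber method for inverse problems with an application to full waveform inversion*, Inverse Problems, 42 (2026), p. 085007.

[9] D. Hämmerling and A. Rieder, *Solving highly underdetermined inverse problems by an inexact penalty method and learned distances with an application to seismic imaging*, CRC 1173 Preprint 2026/45, Karlsruhe Institute of Technology, 2026.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, Berlin, 1985.

[11] A. Kirsch and A. Rieder, *On the linearization of operators related to the full waveform inversion in seismology*, Mathematical Methods in the Applied Sciences, 37 (2014), pp. 2995–3007.

[12] M. V. Klibanov, J. Li, T. Niu, and V. G. Romanov, *Global convergence for an n-dimensional coefficient inverse problem for a wave-like equation with a single location of the point source*, 2026, arXiv:2603.27729.

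[13] X. Mu, O. M. Saad, S. Wang, and T. Alkhalifah, *Inspired by machine learning optimization: can gradient-based optimizers solve cycle skipping in full waveform inversion given sufficient iterations?*, 2025, arXiv:2509.14919.

[14] J. Nocedal and S. J. Wright, *Numerical Optimization*, Springer, New York, 2nd ed., 2006.

[15] M. Nouiehed and M. Razaviyayn, *Learning deep models: Critical points and local openness*, INFORMS Journal on Optimization, 4 (2022), pp. 148–173.

[16] H. A. Rabitz, M. M. Hsieh, and C. M. Rosenthal, *Quantum optimally controlled transition landscapes*, Science, 303 (2004), pp. 1998–2001.

[17] V. G. Romanov, *Inverse Problems of Mathematical Physics*, VNU Science Press, Utrecht, 1987.

[18] W. W. Symes, *Error bounds for extended source inversion applied to an acoustic transmission inverse problem*, 2021, arXiv:2110.15494.

[19] J. Virieux and S. Operto, *An overview of full-waveform inversion in exploration geophysics*, Geophysics, 74 (2009), pp. WCC1–WCC26.
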